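\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,bm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\bm{A}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{How triangular must a well-conditioned eigenvalue problem be to overflow?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Mikkelsen found triangular matrices whose eigenvectors overflow although the eigenvalue problem is componentwise well-conditioned. We ask how much of the triangular shape is needed. Consider a matrix of order $m$ with distinct eigenvalues. Let $\nu$ be its norm divided by the smallest eigenvalue gap, and let $\mu\ge1$ bound the componentwise condition numbers of the eigenvalues, in units of the smallest nonzero entry. If substitution in a Schur form gives an eigenvector of norm larger than $m^4\mu(24\nu)^{p-1}$, then the matrix has at least $p(p+1)/2$ zeros. Mikkelsen's matrices attain this count. Nevertheless, superpolynomial growth occurs with $\mu$ and $\nu$ polynomial in $m$ and with no triangular principal submatrix of order $7$. In contrast, if the diagonal has no zeros and the eigenvalues also withstand complex relative perturbations of a given finite size, then an analogous growth condition forces a triangular principal submatrix of order $p+1$.
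\end{abstract}

\section{Introduction} \label{sec:introduction}

Let $\A\in\C^{m\times m}$, $m\ge2$, have distinct eigenvalues $\lambda_1,\dots,\lambda_m$. Its eigenvectors are usually obtained from a Schur form
\[
\bm S=\bm Q^*\A\bm Q,
\]
where $\bm Q$ is unitary and $\bm S$ is upper triangular. One component of an eigenvector of $\bm S$ is set to $1$ and the components above it are found by substitution. They can overflow, and robust solvers rescale them as the computation proceeds \cite{anderson}. The largest Euclidean norm that such a vector can have in any exact Schur form of $\A$ is
\[
g=\max_j\|\bm P_j\|_2,
\]
where $\bm P_j$ is the spectral projector for $\lambda_j$; see Lemma \ref{lem:schur}. We call $g$ the \emph{growth} of $\A$.

The growth is also the largest normwise condition number of an eigenvalue. Componentwise relative perturbations $|\Delta\A|\le\epsilon|\A|$ can be far less harmful. To first order, the largest change that they cause in an eigenvalue is $\kappa\epsilon$, where
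\begin{equation}\label{equ:kappa}
\kappa=\max_j\sum_{i,k}|a_{ik}|\,|(\bm P_j)_{ki}|;
\end{equation}
see \cite{higham}. Mikkelsen \cite{mikkelsen} exploited this difference to obtain test problems for robust solvers. His class contains the matrices
\[
\bm T_n(\gamma)=\begin{bmatrix}1&&&\\-\gamma&2&&\\ \vdots&\ddots&\ddots&\\-\gamma&\dots&-\gamma&n\end{bmatrix},\qquad \gamma\ge n\ge2.
\]
The eigenvector for the eigenvalue $1$ has the components $\binom{\gamma+k-1}{k}$, $0\le k<n$ \cite[Theorem 3.1]{mikkelsen}, and the left eigenvector is $\bm e_1$. All the projectors are lower triangular. Hence
\begin{equation}\label{equ:source}
g\ge\frac{\gamma^{n-1}}{(n-1)!},\qquad \kappa=n.
\end{equation}

These matrices owe their conditioning to the upper triangle, which relative perturbations cannot touch. Could a few well placed zeros do the same job? Must every such example contain a large triangular matrix?

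Two quantities have to enter the answer. The first is the separation of the eigenvalues, since a triangular matrix of order $2$ has unlimited growth when its eigenvalues merge. We write
\[
\delta=\min_{i\ne j}|\lambda_i-\lambda_j|,\qquad \nu=\frac{\|\A\|_2}{\delta}\ge\frac12 .
\]
The second is a threshold $\theta>0$, since a tiny entry acts much like a zero. We call $a_{ik}$ \emph{small} if $|a_{ik}|<\theta$, and we set
\[
\mu=\max\{1,\kappa/\theta\}.
\]
Any $\theta$ is allowed. If $\theta$ is the least modulus of a nonzero entry, then the small entries are the zeros. A \emph{triangular principal submatrix} of order $n$ is given by distinct indices $i_1,\dots,i_n$, in any order, such that $a_{i_si_t}$ is small whenever $s<t$.

The classical bound for $g$ in terms of the gap is due to Smith \cite{smith}. It has degree $m-1$ in $1/\delta$. Noschese and Pasquini \cite{noschese} compare the normwise condition number of an eigenvalue with the one for perturbations that respect a given zero pattern. Other structures are treated in \cite{karow}, and relative perturbations of tridiagonal matrices in \cite{ferreira}. These papers start from a structure and compute a condition number. We know of no earlier result that deduces the number or the position of the zeros from the condition numbers.

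We give an answer in three parts.
\begin{enumerate}
\item As many zeros are needed as a triangular matrix has. If $\A$ has $Z$ small entries and $p$ is the largest integer with $p(p+1)/2\le Z$, then
\[
g\le m^4\mu\,(24\nu)^p .
\]
Thus the degree $m-1$ drops to at most $\sqrt{2Z}$. The matrices $\bm T_{p+1}(\gamma)$ show that the exponent $p$ is optimal (Theorem \ref{thm:count} and Remark \ref{rem:sharp}). The exponent $p$ is reached with $2p(p+1)$ zeros in every dimension $m\ge2p+2$ (Theorem \ref{thm:dense}).
\item No large triangular principal submatrix is needed. There are real matrices with $g\ge2^{m^{\Omega(1)}}$, with $\mu$ and $\nu$ polynomial in $m$, and with no triangular principal submatrix of order $7$ (Theorem \ref{thm:seven}).
\item The triangle returns when the perturbations are finite. Suppose that no diagonal entry is small and that complex relative perturbations of size $\epsilon\le1$ move the eigenvalues by less than $\delta/2$. If $\tau$ is the largest order of a triangular principal submatrix, then
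\[
g\le\frac1\nu\left(\frac{48m^{5/2}\|\A\|_2}{\epsilon\theta}\right)^{\tau}.
\]
Mikkelsen's matrices again show that the exponent is optimal (Theorem \ref{thm:finite} and Remark \ref{rem:sharp}).
\end{enumerate}
The two inequalities assume nothing about the conditioning of the eigenvectors. The constructions in the first two parts likewise concern the conditioning of the eigenvalues only. Section \ref{sec:auxiliary} collects the tools, Section \ref{sec:main} proves the inequalities, and Section \ref{sec:examples} contains the constructions.

A small example shows the mechanism. For large $t$, consider
\[
\A=\begin{bmatrix}
t+1&t&0&0&t\\ t&t+1&0&0&t\\ -t&t&t+2&t&t\\ t&-t&t&t+2&t\\ t&t&t&t&5t
\end{bmatrix},\qquad
\bm P=\begin{bmatrix}
\frac12&-\frac12&0&0&0\\ -\frac12&\frac12&0&0&0\\ t&-t&0&0&0\\ -t&t&0&0&0\\ 0&0&0&0&0
\end{bmatrix}.
\]
The matrix $\A$ is irreducible and $\bm P$ is its projector for the eigenvalue $1$. The four large entries of $\bm P$ lie opposite the four zeros of $\A$, so they do not contribute to \eqref{equ:kappa}. Our first theorem says that hiding higher powers of $t$ in this way takes quadratically many zeros.

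\section{Auxiliary results} \label{sec:auxiliary}

This section contains four lemmas. The first two are used to count small entries and the last two to locate them. Subscripts $I$, $J$, $S$ select rows and columns, a prime denotes the complement of an index set, and $\bm 1$ is a vector of ones. Absolute values and inequalities of matrices are componentwise.

\begin{lemma}\label{lem:schur}
The growth $g$ is the maximum of $\|\bm x\|_2$ over all Schur forms $\bm S$ of $\A$, all $j$, and the eigenvectors $\bm x$ of $\bm S$ with $x_j=1$ and $x_i=0$ for $i>j$. Moreover, $g\le(2\nu)^{m-1}$.
\end{lemma}

\begin{proof}
The matching left eigenvector $\bm y$ can be chosen with $y_j=1$ and $y_i=0$ for $i<j$. Then $\bm y^*\bm x=1$, and the projector has norm $\|\bm x\|_2\|\bm y\|_2\ge\|\bm x\|_2$. Equality holds when $j=m$, and any eigenvalue can be placed last. The bound follows from $\bm P_j=\prod_{l\ne j}(\A-\lambda_l\bm I)/(\lambda_j-\lambda_l)$.
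\end{proof}

The next lemma shows that eigenvectors cannot be very large on a short common list of coordinates while being moderate on all the others.

\begin{lemma}\label{lem:hide}
Let $\|\bm b\|_2=1$, let $B\ge1$, and let $S$ be a set of $s$ indices. If $|(\bm P_j\bm b)_i|\le B$ for all $j$ and all $i\notin S$, then
\[
\|\bm P_j\bm b\|_\infty\le m^{3/2}B\,(24\nu)^s\qquad\text{for all } j.
\]
\end{lemma}

\begin{proof}
Since $24\nu>1$, we only need to consider $s\ge1$ and the components in $S$. Fix $j$, put $\alpha=\|\A\|_2$, and let $\zeta_1,\dots,\zeta_s$ be the eigenvalues of $\A_{SS}$. By Chebyshev's theorem, a real monic polynomial of degree $s$ reaches the modulus $2(\delta/8)^s$ on $[0,\delta/2]$. Hence there is a radius $r\in(0,\delta/2]$ such that on the circle $|z-\lambda_j|=r$ we have
\[
|\det(z\bm I-\A_{SS})|\ge\prod_{l=1}^s\bigl|r-|\zeta_l-\lambda_j|\bigr|\ge(\delta/8)^s .
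\]
We also have $r\le\alpha$, so $\|z\bm I-\A_{SS}\|_2\le3\alpha$. The modulus of the determinant is the product of the singular values, and therefore
\begin{equation}\label{equ:block}
\|(z\bm I-\A_{SS})^{-1}\|_2\le\frac{(3\alpha)^{s-1}}{(\delta/8)^s}=\frac{(24\nu)^s}{3\alpha}.
\end{equation}
Now let
\[
\bm u(z)=(z\bm I-\A)^{-1}\bm b=\sum_{l=1}^m\frac{\bm P_l\bm b}{z-\lambda_l}.
\]
Every eigenvalue has distance at least $r$ from the circle. The assumption gives $\|\bm u_{S'}\|_2\le m^{3/2}B/r$ there. The remaining components satisfy
\[
(z\bm I-\A_{SS})\bm u_S=\bm b_S+\A_{SS'}\bm u_{S'} .
\]
By \eqref{equ:block},
\[
r\|\bm u_S\|_2\le\frac{(24\nu)^s}{3\alpha}\left(r+\alpha m^{3/2}B\right)\le m^{3/2}B\,(24\nu)^s .
\]
The claim follows because $\bm P_j\bm b=\frac1{2\pi\mathrm i}\oint\bm u(z)\,dz$.
\end{proof}

Rump \cite{rump} proved that the componentwise distance from a real matrix to singularity is determined by a spectral radius $\rho$, up to a factor $O(m)$; see \cite{zhang} for recent related work. We need only a crude complex version, and we include a proof for convenience.

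\begin{lemma}\label{lem:rump}
Let $\bm M\in\C^{m\times m}$, $\bm E\in\{0,1\}^{m\times m}$ and $\eta>0$. If $\bm M+\bm\Delta$ is nonsingular for every complex $\bm\Delta$ with $|\bm\Delta|\le\eta\bm E$, then $\rho(|\bm M^{-1}|\bm E)<2m^2/\eta$.
\end{lemma}

\begin{proof}
Write $\bm R=\bm M^{-1}$ and $\rho=\rho(|\bm R|\bm E)$. We may assume $\rho>0$. Let $\bm v\ge0$ be a Perron vector and put $\bm w=\bm E\bm v$, so that $|\bm R|\bm w=\rho\bm v$. Choose the numbers $y_i\in[-w_i,w_i]$ independently and uniformly, and set $\bm x=\bm R\bm y$.

If $v_k>0$, then $|r_{ki}|w_i\ge\rho v_k/m$ for some $i$. Given the other components of $\bm y$, the number $x_k$ is uniform on a segment of length at least $2\rho v_k/m$. Thus $|x_k|<\rho v_k/(2m^2)$ has probability at most $1/(2m)$. For some $\bm y$ we therefore have $|\bm x|\ge\rho\bm v/(2m^2)$. Then $\bm x\ne0$ and
\[
|\bm M\bm x|=|\bm y|\le\bm E\bm v\le\frac{2m^2}{\rho}\bm E|\bm x| .
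\]
As in Oettli and Prager \cite{oettli}, put $\Delta_{ik}=-y_iE_{ik}\bar x_k/(|x_k|(\bm E|\bm x|)_i)$, with $\Delta_{ik}=0$ if the denominator vanishes. Then $(\bm M+\bm\Delta)\bm x=0$ and $|\bm\Delta|\le(2m^2/\rho)\bm E$. Hence $2m^2/\rho>\eta$.
\end{proof}

The last lemma attaches weights to the rows and to the columns. At every level up to the norm of the inverse, the heavy columns outnumber the heavy rows.

\begin{lemma}\label{lem:surplus}
Let $\bm M\in\C^{m\times m}$ be nonsingular, let $\bm R=\bm M^{-1}$, and let $\bm E\in\{0,1\}^{m\times m}$. Assume
\[
\alpha\ge\|\bm M\|_\infty,\qquad K>4\rho(|\bm R|\bm E),\qquad \alpha K\ge2m .
\]
Then there are positive vectors $\bm v$ and $\bm w$ with
\begin{equation}\label{equ:weights}
\bm v=|\bm R|\bm w,\qquad \bm w=\bm 1+K^{-1}\bm E\bm v .
\end{equation}
Whenever $2/\alpha\le t<\|\bm R\|_\infty$, the set $J=\{k:v_k>t\}$ has more elements than the set $I=\{i:w_i>2\alpha t\}$.
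\end{lemma}

\begin{proof}
The series $\bm v=\sum_{l\ge0}(K^{-1}|\bm R|\bm E)^l|\bm R|\bm 1$ converges and yields \eqref{equ:weights}. It also gives $\bm v\ge|\bm R|\bm 1>0$, so $J$ is not empty. Suppose that $|J|\le|I|$. We reach a contradiction in three steps.
\begin{enumerate}
\item For $k\notin J$ we have $2\alpha t\sum_{i\in I}|r_{ki}|\le v_k\le t$. Therefore $\bm F=\bm M_{IJ'}\bm R_{J'I}$ satisfies $\|\bm F\|_\infty\le\frac12$. From $\bm M\bm R=\bm I$ we obtain
\[
\bm M_{IJ}\bm R_{JI}=\bm I-\bm F .
\]
This matrix is nonsingular. Hence $|J|=|I|$ and $\bm M_{IJ}^{-1}=\bm R_{JI}(\bm I-\bm F)^{-1}$.
\item Another block of $\bm M\bm R=\bm I$ now gives
\[
\bm R_{JI'}=-\bm R_{JI}(\bm I-\bm F)^{-1}\bm M_{IJ'}\bm R_{J'I'} .
\]
Since $|\bm R_{J'I'}|\bm w_{I'}\le\bm v_{J'}\le t\bm 1$ and $\|(\bm I-\bm F)^{-1}\|_\infty\le2$, it follows that
\[
|\bm R_{JI'}|\bm w_{I'}\le2\alpha t\,|\bm R_{JI}|\bm 1\le|\bm R_{JI}|\bm w_I .
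\]
Consequently, $\bm v_J\le2|\bm R_{JI}|\bm w_I$.
\item For $i\in I$ we have
\[
1+K^{-1}\sum_{k\notin J}E_{ik}v_k\le1+\frac{mt}K\le\alpha t<\frac{w_i}2 .
\]
By \eqref{equ:weights}, $\bm w_I\le2K^{-1}\bm E_{IJ}\bm v_J$. Together with the second step this gives
\[
\bm v_J\le\frac4K|\bm R_{JI}|\bm E_{IJ}\bm v_J\le\frac4K(|\bm R|\bm E)_{JJ}\bm v_J .
\]
\end{enumerate}
As $\bm v_J>0$, we conclude that $\rho(|\bm R|\bm E)\ge K/4$, contrary to the choice of $K$.
\end{proof}

\section{Main results} \label{sec:main}

Throughout this section $\A\in\C^{m\times m}$ has distinct eigenvalues, $\theta>0$ is given, and $p\ge1$ is an integer. We first count the small entries.

\begin{theorem}\label{thm:count}
Assume that
\begin{equation}\label{equ:first}
g>m^4\mu\,(24\nu)^{p-1}.
\end{equation}
Then $\A$ has $p$ distinct rows that contain at least $p,p-1,\dots,1$ small entries, respectively, and the same holds for the columns. In particular, $\A$ has at least $p(p+1)/2$ small entries. If it has exactly this many, then they are the entries $a_{i_sk_t}$, $1\le s\le t\le p$, for some distinct rows $i_1,\dots,i_p$ and distinct columns $k_1,\dots,k_p$.
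\end{theorem}

\begin{proof}
Lemma \ref{lem:schur} shows that $p<m$. Let $r_1\ge\dots\ge r_m$ be the numbers of small entries in the rows of $\A$. Fix $l\le p$, and let $L$ be a set of $l-1$ rows with the counts $r_1,\dots,r_{l-1}$. By \eqref{equ:kappa},
\[
|(\bm P_j)_{ki}|\le\mu\quad\text{for all $j$, unless $a_{ik}$ is small.}
\]
For $i\notin L$, apply Lemma \ref{lem:hide} with $\bm b=\bm e_i$ and $S=\{k:a_{ik}\text{ is small}\}$. Since $|S|\le r_l$, we obtain
\[
|(\bm P_j)_{ki}|\le B:=m^{3/2}\mu\,(24\nu)^{r_l}\quad\text{for all $j$, all $k$, and all } i\notin L .
\]
Now apply the same lemma to $\A^T$, whose projectors are the $\bm P_j^T$, with $\bm b=\bm e_k$ and $S=L$. It shows that every entry of every $\bm P_j$ has modulus at most $m^{3/2}B(24\nu)^{l-1}$. Hence
\[
g\le m^4\mu\,(24\nu)^{r_l+l-1}.
\]
Comparison with \eqref{equ:first} gives $r_l\ge p-l+1$. Transposition preserves $g$, $\kappa$ and $\nu$, so the statement about the columns follows as well.

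If there are exactly $p(p+1)/2$ small entries, then the nonzero row counts and the nonzero column counts are both $p,p-1,\dots,1$. The row with $p$ small entries must then have one in each of these $p$ columns. Removing this row leaves the same situation with $p-1$ in place of $p$, and the last statement follows by induction.
\end{proof}

The number $\kappa$ describes infinitesimal perturbations, whereas rounding errors have a finite size. We say that the eigenvalues of $\A$ are \emph{$\epsilon$-stable} if, for every complex $\Delta\A$ with $|\Delta\A|\le\epsilon|\A|$, every eigenvalue of $\A+\Delta\A$ has distance less than $\delta/2$ from the spectrum of $\A$. This property forces much more structure.

\begin{theorem}\label{thm:finite}
Let $0<\epsilon\le1$. Assume that the eigenvalues of $\A$ are $\epsilon$-stable, that no diagonal entry is small, and that
\begin{equation}\label{equ:second}
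g>\frac{\Lambda^p}{\nu},\qquad \Lambda=\frac{48m^{5/2}\|\A\|_2}{\epsilon\theta}.
\end{equation}
Then $\A$ has a triangular principal submatrix of order $p+1$, and the number of small entries is at least
\begin{equation}\label{equ:many}
\frac{p(p+1)}2+(p-1)(m-p-1).
\end{equation}
\end{theorem}

\begin{proof}
Choose $j$ with $\|\bm P_j\|_2=g$. By Cauchy's formula there is a point $z$ with $|z-\lambda_j|=\delta/2$ such that $\bm M=z\bm I-\A$ satisfies $\|\bm M^{-1}\|_2\ge2g/\delta$. Let $\bm E$ have ones at the entries of $\A$ that are not small, and zeros elsewhere. Then $\theta\bm E\le|\A|$. The distance from $z$ to the spectrum is $\delta/2$, so Lemma \ref{lem:rump} applies with $\eta=\epsilon\theta$. Put
\[
\alpha=3\sqrt m\,\|\A\|_2,\qquad K=\frac{8m^2}{\epsilon\theta}.
\]
Then $2\alpha K=\Lambda$, and $\Lambda\ge4m$ because $\epsilon\theta\le|a_{11}|\le\|\A\|_2$. The assumptions of Lemma \ref{lem:surplus} are therefore satisfied. Let $\bm v$ and $\bm w$ be its weights, and let $t_s=2\Lambda^s/\alpha$. By \eqref{equ:second},
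\[
\|\bm M^{-1}\|_\infty\ge\frac{2g}{\delta\sqrt m}>\frac{2\Lambda^p}{\sqrt m\,\|\A\|_2}>t_p .
\]
For $s=0,\dots,p$ define
\[
L_s=\{i:w_i\le2\alpha t_s\},\qquad J_s=\{k:v_k>t_s\}.
\]
The sets $L_s$ increase and the sets $J_s$ decrease. Lemma \ref{lem:surplus} gives
\begin{equation}\label{equ:overlap}
|L_s|+|J_s|\ge m+1 .
\end{equation}
If $i\in L_s$ and $k\in J_{s+1}$, then $a_{ik}$ is small. Indeed, otherwise \eqref{equ:weights} would give $w_i>t_{s+1}/K=2\alpha t_s$. In particular, $L_s\cap J_{s+1}=\emptyset$, since no diagonal entry is small.

By \eqref{equ:overlap} we can choose $i_s\in L_s\cap J_s$ for $s=0,\dots,p$. For $s<s'$ we have $i_{s'}\in J_{s+1}$. Thus $i_{s'}\notin L_s$ and $a_{i_si_{s'}}$ is small. These indices give the triangular principal submatrix.

It remains to count. Put $L_{-1}=\emptyset$, $n_s=|L_s\setminus L_{s-1}|$ for $0\le s\le p$, and $n_{p+1}=m+1-|L_p|$. These $p+2$ integers are positive and their sum is $m+1$. For $s<p$, each row in $L_s\setminus L_{s-1}$ has at least $|J_{s+1}|\ge n_{s+2}+\dots+n_{p+1}$ small entries. The total is therefore at least
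\[
\sum_{s'\ge s+2}n_sn_{s'}\ge\sum_{s'\ge s+2}\bigl(1+(n_s-1)+(n_{s'}-1)\bigr).
\]
There are $p(p+1)/2$ pairs in this sum. Every index occurs in at least $p-1$ of them, and $\sum_s(n_s-1)=m-p-1$. This proves \eqref{equ:many}.
\end{proof}

\begin{remark}\label{rem:sharp}
Mikkelsen's matrices are extremal for both theorems. Let $m=p+1$, $\A=\bm T_m(\gamma)$ and $\theta=1$. Then $\delta=1$, $\mu=m$, $\gamma\le\|\A\|_2\le m\gamma$, and the eigenvalues are $\frac1{3m}$-stable. As $\gamma\to\infty$, the lower bounds demanded in \eqref{equ:first} and \eqref{equ:second} are $O(\gamma^{p-1})$, while $g\ge\gamma^p/p!$ by \eqref{equ:source}. Both hypotheses hold for large $\gamma$, and $\A$ has order $p+1$ and exactly $p(p+1)/2$ small entries.
\end{remark}

\begin{remark}\label{rem:border}
For $m>p+1$, the factor $p-1$ in \eqref{equ:many} cannot be raised beyond $p+1$. Take the block lower triangular matrix with the diagonal blocks $\bm T_{p+1}(\gamma)$ and $\bm H=\bm 1\bm 1^T+\operatorname{diag}(4m,8m,\dots)$, and with ones in the block below the diagonal. The $i$th eigenvalue of $\bm H$ lies in $[4mi,4mi+m]$, so $\delta=1$ and $\|\bm H\|_2\le5m^2$. By the Bauer--Fike theorem applied to $\bm H$, the eigenvalues are $\frac1{11m^2}$-stable. Again $g\ge\gamma^p/p!$, so \eqref{equ:second} holds with $\theta=1$ for large $\gamma$. The number of small entries is $p(p+1)/2+(p+1)(m-p-1)$.
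\end{remark}

\section{Problems that are far from triangular} \label{sec:examples}

We now show that neither conclusion of Theorem \ref{thm:finite} follows from the first order hypothesis \eqref{equ:first}. Both constructions use the doubling seen in the introduction. It fills in every entry except those that a given graph protects.

\begin{lemma}\label{lem:fill}
Let $\bm C\in\R^{n\times n}$, $n\ge2$, have distinct eigenvalues and entries $|c_{ik}|\le\beta$. Let $\mathcal G$ be an undirected graph on $\{1,\dots,n\}$ without loops. Assume that every spectral projector $\bm P$ of $\bm C$ satisfies $c_{ik}P_{ki}=0$ when $i$ and $k$ are adjacent, and $|P_{ki}|\le3$ otherwise. Then for every $m\ge2n$ there is a matrix $\A\in\R^{m\times m}$ with distinct eigenvalues and the following properties.
\begin{enumerate}
\item It has the same $\delta$ and the same $g$ as $\bm C$, and $\|\A\|_2\le8m^2\beta$, $\kappa\le12m^4\beta$.
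\item If $i$ and $k$ are adjacent, then the four entries in rows $2i-1,2i$ and columns $2k-1,2k$ are $\pm c_{ik}/2$. All other entries have modulus at least $\beta/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bm U$ have the columns $(\bm e_{2i-1}-\bm e_{2i})/\sqrt2$, $i\le n$. Let $\bm V$ have the columns $(\bm e_{2i-1}+\bm e_{2i})/\sqrt2$, $i\le n$, followed by $\bm e_{2n+1},\dots,\bm e_m$. Define a symmetric matrix $\bm H$ of order $m-n$ by $h_{ii}=6m\beta i$, by $h_{ik}=0$ for adjacent $i,k\le n$, and by $h_{ik}=2\beta$ otherwise. Set
\[
\A=\bm U\bm C\bm U^T+\bm V\bm H\bm V^T .
\]
The four entries belonging to a pair $i,k\le n$ are $(h_{ik}\pm c_{ik})/2$, and the remaining entries are at least $\sqrt2\beta$. This proves the second property.

The matrix $\A$ is orthogonally similar to $\bm C\oplus\bm H$. By Weyl's inequality, the $i$th eigenvalue of $\bm H$ is within $2m\beta$ of $6m\beta i$. Also $\|\bm C\|_2\le m\beta/2$. The statements about $\delta$, $g$ and $\|\A\|_2$ follow. A projector of $\A$ is either orthogonal, with entries of modulus at most $1$, or equal to $\bm U\bm P\bm U^T$, with nonzero entries $\pm P_{ki}/2$. In the latter case, adjacent pairs contribute nothing to \eqref{equ:kappa}. Thus each of the $m^2$ terms in \eqref{equ:kappa} is at most $\frac32\|\A\|_2$.
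\end{proof}

The first application shows that the number of zeros need not depend on the dimension.

\begin{theorem}\label{thm:dense}
Let $p\ge1$, $m\ge2p+2$, $\gamma\ge p+1$ and $\theta=\gamma/2$. There is a matrix $\A\in\R^{m\times m}$ with distinct eigenvalues and exactly $2p(p+1)$ small entries, all of them zero, such that
\[
\nu\le8m^2\gamma,\qquad \mu\le24m^4,\qquad g\ge\gamma^p/p! .
\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:fill} to $\bm C=\bm T_{p+1}(\gamma)$, with $\beta=\gamma$ and the complete graph. Its hypothesis holds because $\bm C$ and its projectors are lower triangular and the diagonal entries of the projectors are $0$ or $1$. The bound on $g$ is \eqref{equ:source}.
\end{proof}

\begin{remark}
This determines the price of exponential growth. If $\mu$ and $\nu$ are bounded by a fixed power of $m$, then $g\ge2^m$ requires $\Omega(m^2/\log^2m)$ small entries. If the diagonal has no small entry, the eigenvalues are $\epsilon$-stable, and $\Lambda$ is bounded by a fixed power of $m$, then it requires $\Omega(m^2/\log m)$. Both orders are attained by Theorem \ref{thm:dense} and Remark \ref{rem:border} with $\gamma=m^2$ and $p=\lceil m/\log_2m\rceil$.
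\end{remark}

To remove the triangular submatrices we need bases whose transition matrices have conflicting zero patterns. The next lemma is a non-orthogonal relative of the configurations of Kochen and Specker \cite{kochen}. We will amplify it by random tensor products, as Alon and Szegedy \cite{alon} did for nearly orthogonal vectors.

\begin{lemma}\label{lem:bases}
There are matrices $\bm F_1,\bm F_2,\bm F_3\in\R^{6\times6}$ of determinant $1$ with the following properties. Every nonzero entry of every $\bm F_b\bm F_a^{-1}$ has modulus $\frac12$ or $1$. If $\bm F_4=\bm F_1$, then there are no indices $i_1,\dots,i_4$ such that
\[
(\bm F_b\bm F_a^{-1})_{i_bi_a}\ne0\qquad\text{for all } 1\le a<b\le4 .
\]
\end{lemma}

\begin{proof}
Let
\[
\bm N=\begin{bmatrix}0&1&0\\0&0&1\\1&0&0\end{bmatrix}\otimes\begin{bmatrix}1&1\\-1&-1\end{bmatrix},\qquad
\bm F_1=\bm I,\quad \bm F_2=\bm I+\tfrac12\bm N^T,\quad \bm F_3=\bm I+\bm N .
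\]
Since $\bm N^2=0$, the determinants are $1$, $\bm F_2^{-1}=\bm I-\frac12\bm N^T$ and $\bm F_3^{-1}=\bm I-\bm N$. With $\bm X=\bm I_3\otimes\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ we find
\[
\bm F_3\bm F_2^{-1}=\bm X+\bm N-\tfrac12\bm N^T=-\bm F_2\bm F_3^{-1}.
\]
The matrices $\bm I$, $\bm X$, $\bm N$ and $\bm N^T$ have disjoint supports, which gives the statement about the entries.

Suppose that the indices exist. The pair $(a,b)=(1,4)$ gives $i_4=i_1$. We have $N_{ik}N_{ki}=0$ for all $i$ and $k$. Hence the pairs $(1,2)$ and $(2,4)$ give $i_2=i_1$, and the pairs $(1,3)$ and $(3,4)$ give $i_3=i_1$. The pair $(2,3)$ now fails, because the diagonal of $\bm F_3\bm F_2^{-1}$ is zero.
\end{proof}

\begin{theorem}\label{thm:seven}
There is an absolute constant $c$ such that for every integer $p\ge2$ there is a dimension $m$, with $p\le m\le p^c$, for which the following holds. For every $\gamma\ge1$ there is a matrix $\A\in\R^{m\times m}$ with distinct eigenvalues such that, with $\theta=\gamma/m$, all small entries are zero,
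\[
\frac{\|\A\|_2}\theta\le24m^3,\qquad \nu\le6m^4\gamma,\qquad \mu\le36m^5,\qquad g\ge\frac{\gamma^p}m,
\]
and $\A$ has no triangular principal submatrix of order $7$.
\end{theorem}

\begin{proof}
We construct a matrix $\bm C$ and a graph $\mathcal G$ for Lemma \ref{lem:fill}. There are five steps.
\begin{enumerate}
\item \emph{The bases.} Let $r=\lceil4\cdot3^7\log(p+1)\rceil$ and $d=6^r$. Call $0\le s_1<s_2<s_3<s_4\le p$ \emph{spread} if consecutive members differ by at least $2$. There are maps $\sigma_1,\dots,\sigma_r$ from $\{0,\dots,p\}$ to $\{1,2,3\}$ such that for each spread quadruple some $\sigma_u$ takes the values
\begin{equation}\label{equ:word}
1,2,2,3,3,1,1\quad\text{at}\quad s_1,\ s_2-1,\ s_2,\ s_3-1,\ s_3,\ s_4-1,\ s_4 .
\end{equation}
Indeed, uniformly random maps fail for a given quadruple with probability $(1-3^{-7})^r<(p+1)^{-4}$. Fix such maps and define the $d\times d$ matrices
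\[
\bm G_{ts}=\bigotimes_{u=1}^r\bm F_{\sigma_u(t)}\bm F_{\sigma_u(s)}^{-1}.
\]
Then $\bm G_{tt}=\bm I$, $\bm G_{ts}\bm G_{ss'}=\bm G_{ts'}$ and $\det\bm G_{ts}=1$. The nonzero entries have moduli in $[2^{-r},1]$.

\item \emph{The graph.} The vertices are the triples $(s,h,l)$ with $0\le l\le s\le p$ and $1\le h\le d$. We call $s$ the \emph{level}. There are $n=d(p+1)(p+2)/2$ vertices. Vertices on the same level are not adjacent. For $s<t$, the vertices $(s,h',l')$ and $(t,h,l)$ are adjacent if
\begin{equation}\label{equ:edge}
\bigl(|\bm G_{t,t-1}|\,|\bm G_{t-1,s}|\bigr)_{hh'}\ne0 .
\end{equation}
In particular, they are adjacent if $(\bm G_{ts})_{hh'}\ne0$.

Suppose that seven vertices are pairwise adjacent. Their levels are distinct, and the first, third, fifth and seventh levels form a spread quadruple. Choose $u$ as in \eqref{equ:word}. The matrix in \eqref{equ:edge} is a tensor product. For $s=s_a$ and $t=s_b$ with $a<b$, its $u$th factor is $|\bm F_b\bm F_a^{-1}|$, because $\sigma_u(s_b-1)=\sigma_u(s_b)$. The $u$th tensor components of the four indices $h$ then contradict Lemma \ref{lem:bases}. Thus $\mathcal G$ has no clique of size $7$.

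\item \emph{The matrix.} Assign to the $d(p+1)\le n$ pairs $(s,h)$ distinct radii $\varrho_{sh}$ from the set $\{1+i/n^2:1\le i\le n\}$, and put
\[
q_{sh}(z)=z^{s+1}-\varrho_{sh}^{s+1}.
\]
We have $1<\varrho_{sh}^{s+1}<3$. These polynomials have $n$ roots in total, and any two of them are at least $n^{-2}$ apart.

Identify $\C^n$ with the tuples $f=(\bm f_0,\dots,\bm f_p)$, where $\bm f_s$ is a vector of $d$ polynomials $f_{sh}$ of degree at most $s$. The coordinate $(s,h,l)$ is the coefficient of $z^l$ in $f_{sh}$. Let $\bm k_s(f)$ be the vector whose $h$th component is $q_{sh}$ multiplied by the coordinate $(s,h,s)$ of $f$. Define
\[
(\bm Cf)_s=z\bm f_s-\bm k_s(f)+\gamma\,\bm G_{s,s-1}\bm k_{s-1}(f),
\]
where the last term is absent for $s=0$. In words, $\bm C$ multiplies by $z$, reduces modulo $q_{sh}$, and carries the part removed to the next level. The matrix $\bm C$ is real and block lower triangular with respect to the levels. Its entries have modulus at most $\beta=3\gamma$. Its nonzero entries between different levels have modulus at least $2^{-r}\gamma$.

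\item \emph{The projectors.} Let $\lambda$ be a root of $q_{th}$, and put $\bm\Sigma(f)=\sum_{s\le t}\gamma^{t-s}\bm G_{ts}\bm f_s$. The carries telescope, so that
\[
\bm\Sigma(\bm Cf)=z\bm\Sigma(f)-\bm k_t(f).
\]
Let $y(f)$ be the value at $\lambda$ of the $h$th component of $\bm\Sigma(f)$. Then $y(\bm Cf)=\lambda y(f)$.

Next let $\phi(z)=q_{th}(z)/(z-\lambda)=\sum_{l=0}^t\lambda^{t-l}z^l$. Define $x\in\C^n$ by
\[
\bm x_t=\phi\,\bm e_h,\qquad \bm x_{t+1}=-\gamma\phi\,\bm G_{t+1,t}\bm e_h\quad(\text{if } t<p),
\]
and by $\bm x_s=0$ otherwise. Its only nonzero carry is $\bm k_t(x)=q_{th}\bm e_h$. Since $z\phi-q_{th}=\lambda\phi$, we obtain $\bm Cx=\lambda x$. Hence the $n$ roots are the eigenvalues of $\bm C$, and $\delta\ge n^{-2}$.

We have $y(x)=(t+1)\lambda^t$, and the projector for $\lambda$ is given by $\bm Pf=x\,y(f)/y(x)$. Its nonzero columns have levels $s\le t$. Its entry in row $(t,h,l)$ and column $(s,h',l')$ is
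\begin{equation}\label{equ:entry}
\frac{\gamma^{t-s}\lambda^{l'-l}}{t+1}\,(\bm G_{ts})_{hh'} .
\end{equation}
Its entry in row $(t+1,h'',l)$ and the same column is a multiple of $(\bm G_{t+1,t})_{h''h}(\bm G_{ts})_{hh'}$. All other rows vanish. By \eqref{equ:edge}, a nonzero entry between different levels joins adjacent vertices. By \eqref{equ:entry}, an entry within a level has modulus at most $3$. Finally, $c_{ik}P_{ki}=0$ for vertices on different levels, since both matrices are block lower triangular. The hypothesis of Lemma \ref{lem:fill} is satisfied.

\item \emph{The estimates.} Apply Lemma \ref{lem:fill} with $m=2n$. Since $r=O(\log p)$, we have $p\le m\le p^c$ for an absolute constant $c$. Every nonzero entry of $\A$ has modulus at least $2^{-r-1}\gamma\ge\theta$. We also have $\|\A\|_2\le24m^2\gamma$, $\kappa\le36m^4\gamma$ and $\delta\ge4/m^2$, which gives the three upper bounds. The matrix $\bm G_{p0}$ has determinant $1$, so it has an entry of modulus at least $1/d$. Formula \eqref{equ:entry} with $t=p$ and $s=l=l'=0$ gives
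\[
g\ge\frac{\gamma^p}{d(p+1)}\ge\frac{\gamma^p}m .
\]
\end{enumerate}
Any two indices of a triangular principal submatrix of $\A$ are joined by a zero entry. They therefore belong to adjacent vertices of $\mathcal G$. By the second step there are at most six of them.
\end{proof}

The choice $\gamma=2$ gives $g\ge2^{m^{1/c}}/m$ with $\mu$ and $\nu$ polynomial in $m$. The constant $c$ from this proof is very large, so these matrices are not practical test problems.

\section{Conclusion} \label{sec:conclusion}

When the eigenvalues are separated and componentwise well-conditioned, eigenvector growth must be paid for with small entries. In the sense of Theorem \ref{thm:count}, the exponent $p$ costs $p(p+1)/2$ of them, and Mikkelsen's matrices pay exactly this price. First order conditioning of the eigenvalues does not force a large triangular principal submatrix. Stability under finite complex perturbations does, provided that no diagonal entry is small. We do not know whether first order conditioning of the eigenvalues and the eigenvectors together is already enough to force one.

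\end{document}
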